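# Almost All Planted Binary Integer Programs with at Most $n$ Inequalities Are Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fang and Venkatesh showed that Majority Rule fits $m$ random examples of an unknown Majority function of $n$ literals when $m$ is below $n/(\pi\log n)$, and then fails until $m$ reaches $\pi n\log n$. We raise the lower threshold to $n$. For every $m\le n$, a randomized algorithm built from weighted majority votes finds consistent binary weights in nearly linear time, with probability tending to one. By comparison, the best known algorithms for random inequalities with no planted solution reach about $0.76n$, and solutions cease to exist near $0.83n$. The algorithm exploits the planted solution without recovering it.

## 1 INTRODUCTION

### 1.1 Majority Functions and Planted Integer Programs

Let $\mathbb B=\{-1,1\}$ and fix an unknown target $\mathbf w^s\in\mathbb B^n$. Examples $\mathbf u^1,\dots,\mathbf u^m$ are drawn independently and uniformly from $\{\mathbf u\in\mathbb B^n:\langle \mathbf w^s,\mathbf u\rangle\ge0\}$. A vector $\mathbf w\in\mathbb B^n$ is *consistent* if it solves the binary integer program
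$$\langle\mathbf w,\mathbf u^\ell\rangle\ge0,\qquad \ell=1,\dots,m.\tag{1}$$
Majority Rule outputs $\operatorname{sgn}\sum_\ell\mathbf u^\ell$. The main theorem of Fang and Venkatesh [8] states that this vector is consistent below $n/(\pi\log n)$ examples, inconsistent from there to $\pi n\log n$, and consistent again afterwards.

Much is known about the upper end of this window. The target is the only solution beyond $2.0821n$ examples [3], and Györgyi [9] predicted that this transition occurs near $1.245n$. For Gaussian examples, Barbier et al. [2] proved the underlying formula and located the point, about $1.49n$, beyond which message passing has vanishing error.

Rigorous progress at the lower end has concerned the *unplanted* problem, in which the entries of the examples are independent signs or Gaussians. Kim and Roche [13] solved it up to $0.005n$ inequalities and proved it infeasible beyond $0.9963n$. Discrepancy methods improved the algorithms [14, 21], and the best threshold we know of is about $0.7624n$ [20]. The Gaussian feasibility threshold is about $0.833n$ [5, 11, 19]. For the planted problem, heuristics are observed to work until roughly $m=n$, and a nonrigorous calculation suggests a barrier near $1.1n$ [1]. We know of no earlier proof of tractability near these densities.

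The algorithm given here has three features.

- It is consistent throughout the range $m\le n$, in the Boolean model of [8]. No guarantee for the unplanted problem can extend that far.
- Its running time is within a polylogarithmic factor of the input size.
- Its output has a margin and is correlated with the target. At $m=n$ it fits every example, while misclassifying about 28% of fresh ones.

### 1.2 The Reweighted Majority Algorithm

In Majority Rule every example casts one vote on each weight. We hold a bounded number of ballots and weight the votes according to the results of earlier ones. There are four phases, specified fully in Section 2.

1. *Warm-up.* Starting from the Majority Rule tally, compute scores correlated with the target.
2. *Lifting.* Find a point of $[-1,1]^n$, of squared length about $4n/5$, that satisfies nearly all of (1) with room to spare.
3. *Hardening.* Move this point towards a vertex in small steps, damping the fluctuations of inequalities that are close to failing.
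4. *Repair.* Take signs and correct the few remaining violations.

**Theorem 1.** *Let $R_*=2\Phi(0.9)-1=0.631879\ldots$ and $\kappa=10^{-4}$, where $\Phi$ is the standard Gaussian distribution function. For each $\epsilon>0$ there is a randomized algorithm, running in time $nm(\log n)^{O(1)}$, with the following property. For any targets and any sample sizes $1\le m=m_n\le n$, with probability tending to one as $n\to\infty$, its output $\mathbf w\in\mathbb B^n$ satisfies*

*(a) $\langle\mathbf w,\mathbf u^\ell\rangle\ge\frac\kappa2\sqrt n$ for every $\ell=1,\dots,m$;*

*(b) $\left|\frac1n\langle\mathbf w,\mathbf w^s\rangle-R_*\frac mn\right|\le\epsilon$.*

Several ingredients are borrowed. Incremental message passing is due to Montanari [17]. A fixed-point phase followed by an incremental phase was used for spherical weights by El Alaoui and Sellke [6] and by Montanari and Zhou [18]. Huang, Sellke and Sun have described algorithmic thresholds of unplanted perceptrons by related control problems. Our weights follow a Krivine diffusion in the sense of Eldan and Naor [7]. Repair by raising margins and then rounding is the plan of [20]; we implement it with ideas from [12, 15, 16].

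What is new is the use of the planted signal within such a scheme, together with an explicit barrier for the hardening phase. The barrier reduces the analysis to Gaussian integrals that have closed forms.

## 2 PROOF

Let $A$ be the matrix with rows $\mathbf u^\ell/\sqrt n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\phi=\Phi'$. The letters $c,C$ denote positive absolute constants. "With high probability" means with probability tending to one.

### 2.1 Dependencies

The entries within an example are dependent. However, any $k$ rows have density at most $2^k$ with respect to independent signs, and this suffices for our first claim.

**Claim 1:** If $m\le n$, then with high probability
$$\|A\|\le C,\qquad \|A^{t}\theta\|_1+\|\theta\|_1\ge c\sqrt n\,|\theta|\quad\text{for all }\theta\in\mathbb R^m.\tag{2}$$

PROOF: For independent signs, the usual net argument gives $\mathbf P\{\|A\|>C\}\le4^{-n}$. This survives multiplication by $2^m$.

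Fix a unit vector $\theta$ with $k$ nonzero entries. For independent signs, the Paley–Zygmund inequality shows that each coordinate of $\sqrt nA^t\theta$ has modulus at least $1/2$ with probability at least $3/16$. By Hoeffding's inequality, $\|A^t\theta\|_1\ge\sqrt n/16$ except with probability $e^{-n/128}$. In our model the exceptional probability is at most $2^ke^{-n/128}$. For a small constant $\rho$, a union bound over supports and $1/(32C)$-nets now gives $\|A^t\theta\|_1\ge\sqrt n|\theta|/32$ for all $\theta$ with at most $\rho n$ nonzero entries.

For a general unit vector $\theta$, let $\theta'$ retain its $\lfloor\rho n\rfloor$ largest entries in modulus. Then $|\theta-\theta'|\le\|\theta\|_1/\sqrt{\rho n}$. If $\|\theta\|_1\le c\sqrt n$ with $c$ small, it follows that $\|A^t\theta\|_1\ge\sqrt n(|\theta'|/32-C|\theta-\theta'|)\ge\sqrt n/64$. ∎

The first three phases require exact asymptotics. Until Section 2.4, fix $\alpha\in(0,1]$ and let $m=\lfloor\alpha n\rfloor$. Give each of the $n$ coordinates its own standard Gaussian vector $\omega_i$ of fixed dimension. A *voting scheme* consists of a fixed number of rounds
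$$\begin{aligned}
\mathbf x^k&=X_k(\boldsymbol\omega,\mathbf h^1,\dots,\mathbf h^{k-1}),&\qquad \mathbf y^k&=A\mathbf x^k-\sum_{j<k}b_{kj}\mathbf e^j,\\
\mathbf e^k&=E_k(\mathbf y^1,\dots,\mathbf y^k),&\mathbf h^k&=A^t\mathbf e^k-\sum_{j\le k}c_{kj}\mathbf x^j.
\end{aligned}\tag{3}$$
The functions act coordinatewise and are $C^1$ with bounded derivatives, and each $X_k$ is odd. We call $\mathbf e^k$ the *votes* and $\mathbf h^k$ the *tally*. By oddness, changing the signs of columns does not affect the analysis. We may therefore assume that $\mathbf w^s=\mathbf 1$.

The *scalar model* of a scheme is defined recursively, with $x^k=X_k(\omega,h^1,\dots,h^{k-1})$ and $e^k=E_k(y^1,\dots,y^k)$.

- The vector $(Z,y^1,y^2,\dots)$ is a centered Gaussian vector *conditioned on $Z\ge0$*. Before conditioning, $\mathbf EZ^2=1$, $\mathbf EZy^k=\mathbf Ex^k$ and $\mathbf Ey^jy^k=\mathbf Ex^jx^k$.
- The vector $(h^1,h^2,\dots)$ is Gaussian and independent of $\omega$, with
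$$\mathbf Eh^k=\alpha\sqrt{2/\pi}\;\mathbf E[e^k\mid Z=0],\qquad \operatorname{Cov}(h^j,h^k)=\alpha\,\mathbf Ee^je^k.\tag{4}$$

The coefficients in (3) are always taken to be $b_{kj}=\mathbf E\,\partial X_k/\partial h^j$ and $c_{kj}=\alpha\mathbf E\,\partial E_k/\partial y^j$.

We use the state evolution theorem. It originates with Bayati and Montanari [4]; for independent sub-Gaussian entries and dependence on all earlier rounds, see Han [10, Sections 2–3].

**Fact A.** *Suppose instead that $A$ has independent uniform entries $\pm n^{-1/2}$, and that $X_k,E_k$ are smooth with bounded derivatives, not necessarily odd. Define the scalar model and coefficients as above, but with no conditioning and with $\mathbf Eh^k=0$. Then the empirical laws of the coordinates of $(\mathbf y^k)_k$ and of $(\boldsymbol\omega,(\mathbf h^k)_k)$ converge in probability to their scalar laws, in the quadratic Wasserstein metric.*

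**Claim 2:** For planted examples, every voting scheme converges in the same sense to its scalar model.

PROOF: First let $n$ be odd. Take $\tilde A$ with independent entries, set $\mathbf z=\tilde A\mathbf 1$, and obtain $A$ by multiplying row $\ell$ by $\operatorname{sgn}z_\ell$. Multiply $y^k_\ell$ and $e^k_\ell$ by the same sign. Then (3) becomes the same recursion for $\tilde A$, with $E_k$ replaced by
$$\tilde E_k(z,y)=\operatorname{sgn}(z)\,E_k(\operatorname{sgn}(z)y).$$
This function is Lipschitz in $y$, uniformly in $z$, but it jumps at $z=0$.

Choose smooth $X_k^\eta$ and smooth bounded $E_k^\eta$, with bounded derivatives and with Lipschitz constants bounded uniformly in $\eta$, which converge locally in $C^1$ to $X_k,E_k$ as $\eta\to0$. Put
$$\tilde E_k^\eta(z,y)=\Phi(z/\eta)E_k^\eta(y)-\Phi(-z/\eta)E_k^\eta(-y).$$
Apply Fact A to these functions, with an extra initial round $\mathbf x^0=\mathbf 1$, $\mathbf y^0=\mathbf z$, $\mathbf e^0=0$. That recursion subtracts from the $k$th tally the constant
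$$c_{k0}=\alpha\mathbf E\,\partial_z\tilde E^\eta_k=2\alpha\,\mathbf E\big[\eta^{-1}\phi(Z/\eta)E_k^\eta(y)\big],$$
where the expectations are unconditioned. We add this constant back by shifting the arguments of the later functions, so it becomes the mean of the tally. By induction on $k$ and dominated convergence, all means, covariances and coefficients converge as $\eta\to0$ to those of the conditioned scalar model. In particular, $c_{k0}\to2\alpha\phi(0)\mathbf E[e^k\mid Z=0]$, as in (4).

The smoothed and unsmoothed recursions use the same $\mathbf z$. Hence their votes differ in norm by at most a constant times the distance between their $\mathbf y$'s, plus the norm of $\tilde E_k-\tilde E_k^\eta$ evaluated on the smoothed iterates. By Fact A the latter, divided by $\sqrt n$, tends to zero when $n\to\infty$ and then $\eta\to0$. The same reasoning applies to $X_k$. Since $\|\tilde A\|\le C$ with high probability, induction shows that the normalized distance between the two recursions vanishes in this double limit. This proves the claim for odd $n$.

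For even $n$, the construction gives a matrix $A'$ in which ties, $\langle\mathbf 1,\mathbf u\rangle=0$, have half their proper relative weight. To obtain $A$, replace each row independently, with a suitable probability $\gamma=O(n^{-1/2})$, by a fresh uniform tie. The iterates for $A'$ are independent of these replacements, and a uniform tie has covariance at most $2I$. Conditionally on these iterates,
$$\mathbf E|(A-A')\mathbf x^k|^2\le C\gamma\big(|A'\mathbf x^k|^2+|\mathbf x^k|^2\big),$$
and the restriction of $\mathbf e^k$ to the replaced rows has expected squared norm $\gamma|\mathbf e^k|^2$. Thus $(A-A')\mathbf x^k$ and $(A-A')^t\mathbf e^k$ have norm $o(\sqrt n)$ in probability. The same induction completes the proof. ∎

The scalar counterpart of $A\mathbf x^k$ is $y^k+\sum_{j<k}b_{kj}e^j$. We call it the *margin* of $x^k$. It remains to design a scalar model whose last iterate is nearly a sign and has positive margin.

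### 2.2 The Parameters

This subsection fixes three functions. The numerical inequalities (6), (7), (9) and (10) are proved in Section 3.

*The soft sign.* Put $R=\alpha R_*$, define $a\in(0,0.9]$ by $2\Phi(a)-1=R$, and let $\chi=2\phi(a)$. For $0\le t<1$ set
$$\sigma_t(g)=2\Phi\big(g/\sqrt{1-t}\big)-1.$$
If $W$ is Brownian motion, then $\sigma_t(a+W_t)=\mathbf E[\operatorname{sgn}(a+W_1)\mid W_t]$ is a martingale with mean $R$. Write $V(t)=1-\mathbf E\sigma_t(a+W_t)^2$. Gaussian integration and Itô's formula give
$$\mathbf E\sigma_t'(a+W_t)=\chi,\qquad -V'(t)=\mathbf E\sigma'_t(a+W_t)^2=\frac{2e^{-a^2/(1+t)}}{\pi\sqrt{1-t^2}}.\tag{5}$$
Define $t_0$ by $V(t_0)=1/5$. Then
$$t_0>0.889,\qquad \chi^2\ge1.54\,V(t)|V'(t)|\quad(t_0\le t<1).\tag{6}$$

*The barrier.* For $r\ge0.84$ let $\psi_0(r)=e^{-2.1(r-0.84)}$ and
$$\psi(r)=\begin{cases}\psi_0(r)\,\dfrac{1.1}{r}\,e^{r/1.1-1},&r\le1.1,\\[4pt] \psi_0(r),&r\ge1.1.\end{cases}$$
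This function is decreasing, convex and $C^1$, and $\psi\ge\psi_0$. Put $s_0=1-\sqrt{\psi_0}$. Fix a smooth function $s$ which vanishes for $r\le0.84$, equals $s_0$ for $r\ge0.85$, and lies between $0$ and $s_0$ in between. On $[0.84,\infty)$,
$$(1-s)^2\le\psi,\qquad s^2\psi''+r\psi'+2\psi\le0.\tag{7}$$
At $r=1.1$ this holds for both one-sided values of $\psi''$.

*The vote.* Put $S=ae^{-a^2/2}/\alpha$ and
$$F(y)=f-\tfrac23y+\tfrac15y^2,\qquad f=S+\tfrac15R^2-\tfrac4{25}.$$
Let $y=RZ+\sqrt{4/5-R^2}\,G$, where $Z$ is half-normal and $G$ is an independent standard Gaussian. Then $\mathbf E[F(y)\mid Z=0]=S$, so
$$\alpha\sqrt{2/\pi}\;\mathbf E[F(y)\mid Z=0]=a\chi.\tag{8}$$
Moreover,
$$\alpha\mathbf EF(y)^2<\chi^2t_0,\qquad \alpha\mathbf EF'(y)^2<0.304,\tag{9}$$
and the variable $\xi=y+F(y)-\kappa$ satisfies
$$\sqrt5\,\xi\ge0.85,\qquad \alpha\mathbf E\psi(\sqrt5\,\xi)<0.307.\tag{10}$$

A voting scheme needs bounded derivatives. In Section 2.3 we therefore replace $F$ outside a large interval by its tangent lines, and add the nonnegative constant that restores (8). This does not lower the minimum of $y+F(y)$. By dominated convergence, (9) and (10) remain true.

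### 2.3 Approximate Consistency

All statements in this subsection concern scalar models. A *score* is a linear combination of tallies and coordinates of $\omega$.

**Claim 3:** Some voting scheme produces a score with law $N(a,t_0)$.

PROOF: Put $p=2/\pi$. Suppose a score $g$ has nonnegative mean and signal-to-noise ratio $\lambda=(\mathbf Eg)^2/\operatorname{Var}g$. Take $x=g/\sqrt{\mathbf Eg^2}$. The corresponding $y$ has second moment $1$ and mean $\mu=\sqrt{p\lambda/(1+\lambda)}$. Use the votes $e=1-\mu y$. Then $\mathbf E[e\mid Z=0]=1$ and $\mathbf Ee^2=1-\mu^2$. By (4), the tally has ratio $\alpha p/(1-\mu^2)$. This exceeds $\lambda$ exactly when
$$(1-p)\lambda+\frac{p\lambda}{1+\lambda}<\alpha p.$$
The left side increases with $\lambda$. At $\lambda=0.912\alpha^2$, its quotient by $\alpha$ increases with $\alpha\in(0,1]$, and at $\alpha=1$ it is less than $0.6351<p$. Starting from pure noise, finitely many rounds therefore give a ratio above $0.912\alpha^2$.

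Since $a$ is a convex function of $R$, we have $a\le0.9\alpha$. Hence $a^2/t_0<0.912\alpha^2$ by (6). Rescale the last tally to have mean $a$, and add independent noise to make its variance $t_0$. ∎

**Claim 4:** The scheme can be continued with scores $g^1,g^2,\dots$ of law $N(a,t_0)$, iterates $x^k=\sigma_{t_0}(g^k)$ and votes $e^k=F(y^k)/\chi$, in such a way that
$$\mathbf E\big(F(y^{k+1})-F(y^k)\big)^2\to0.$$

PROOF: We number rounds from the end of the warm-up, which supplies $g^1$. If $g^k\sim N(a,t_0)$, then $\mathbf Ex^k=R$ and $\mathbf E(x^k)^2=4/5$. Thus $(Z,y^k)$ has the law used in (8)–(10). By (4), (8) and (9), the tally $h^k$ has mean $a$ and variance $\alpha\mathbf EF(y)^2/\chi^2<t_0$. Define $g^{k+1}$ by adding independent Gaussian noise to bring the variance to $t_0$, using *the same* noise variable for every $k$.

If $G_1,G_2$ are jointly Gaussian with equal marginal laws, then
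$$\mathbf E\big(H(G_1)-H(G_2)\big)^2\le\mathbf EH'(G_1)^2\;\mathbf E(G_1-G_2)^2.$$
This follows from the Hermite expansion of $H$ and the bound $1-\rho^j\le j(1-\rho)$ for $|\rho|\le1$. Apply it to $F$, conditionally on $Z$, and then to $\sigma_{t_0}$. Since $y^{k+1}-y^k$ is independent of $Z$ and has variance $\mathbf E(x^{k+1}-x^k)^2$, we obtain
$$\begin{aligned}
\mathbf E(g^{k+2}-g^{k+1})^2&=\frac{\alpha}{\chi^2}\,\mathbf E\big(F(y^{k+1})-F(y^k)\big)^2\\
&\le\frac{\alpha\,\mathbf EF'(y)^2\,|V'(t_0)|}{\chi^2}\;\mathbf E(g^{k+1}-g^k)^2.
\end{aligned}$$
By (6) and (9), the factor is at most $0.304/0.308<1$. ∎

For $T\ge2$, the margin of $x^T$ is $y^T+F(y^{T-1})$, by (5). For large $T$ this is close to $y^T+F(y^T)$, which is positive by (10). We next make the weights nearly binary while keeping the margin positive.

**Claim 5:** For each $\eta\in(0,1/5)$, some voting scheme has a last iterate $x\in[-1,1]$, with margin $M$, such that
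$$\mathbf Ex=R,\qquad \mathbf E(1-x^2)=\eta,\qquad \mathbf E(\kappa-M)_+^2\le\eta.$$

PROOF: Take a large integer $N$. Put $\delta=(1/5-\eta)/N$ and $V_k=1/5-k\delta$, and define $t_k$ by $V(t_k)=V_k$. Write $[u]=L\tanh(u/L)$, where $L=\sqrt\eta/2$.

*The desired margins.* Let $\xi_0$ have the law in (10). Let $\Delta_1,\dots,\Delta_N$ be independent $N(0,\delta)$ variables, independent of $\xi_0$. Define
$$\beta_k=s\big(\xi_k/\sqrt{V_k}\big),\qquad \xi_{k+1}=\xi_k+\beta_k[\Delta_{k+1}].\tag{11}$$
Since $s(r)\le1.05(r-0.84)_+$, each step has modulus at most $\xi_k-0.84\sqrt{V_k}$. By induction, $\xi_k\ge0.84\sqrt{V_k}>0$ for all $k$.

Consider $\Psi(v,\xi)=v^{-1}\psi(\xi/\sqrt v)$. With $r=\xi/\sqrt v$, inequality (7) gives
$$-\partial_v\Psi+\tfrac12s(r)^2\partial_\xi^2\Psi=\frac{s^2\psi''+r\psi'+2\psi}{2v^2}\le0.$$
For $\eta\le v\le1/5$ and $r\ge0.84$, these derivatives of $\Psi$ are bounded. They are uniformly continuous apart from the jump of $\psi''$ at $r=1.1$, where the inequality holds with either value. Also, $[\Delta_k]$ has mean zero, variance at most $\delta$ and third absolute moment $O(\delta^{3/2})$. Taylor's formula therefore gives
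$$\mathbf E\Psi(V_{k+1},\xi_{k+1})\le\mathbf E\Psi(V_k,\xi_k)+o(\delta),$$
uniformly in $k$ as $N\to\infty$. Summing, and using (7) and (10),
$$\alpha\mathbf E(1-\beta_k)^2\le\alpha V_k\,\mathbf E\Psi(V_k,\xi_k)\le(1.535+o(1))V_k.$$
On the other hand, integrating (6) gives $\chi^2(t_{k+1}-t_k)\ge1.54\,V_{k+1}\delta$. As $V_{k-1}/V_{k+1}\le1+2\delta/\eta$, for large $N$ we have
$$\alpha\delta\,\mathbf E(1-\beta_{k-1})^2\le\chi^2(t_{k+1}-t_k),\qquad1\le k<N.\tag{12}$$

*Their realization by votes.* Run Claim 4 up to the computation of $y^T$. Using subscripts for the new rounds, set
$$g_0=g^T,\qquad y_0=y^T,\qquad \xi_0=y^T+F(y^T)-\kappa,\qquad e_0=h_0=0.$$
For $k=1,\dots,N$, put
$$g_k=g_{k-1}+h_{k-1}+\nu_k,\qquad x_k=\sigma_{t_k}(g_k),\qquad \Delta_k=y_k-y_{k-1},\qquad e_k=\frac{\beta_{k-1}-1}{\chi}[\Delta_k].$$
Here $\beta_k,\xi_k$ are computed by (11), and $\nu_k$ is fresh Gaussian noise chosen so that $h_{k-1}+\nu_k$ has variance $t_k-t_{k-1}$. All these functions have bounded derivatives.

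We check by induction that this choice is possible, and that $g_k-g_{k-1}$ is centered and independent of all variables determining the earlier iterates. This is clear for $k=1$. If it holds for $k$, the martingale property makes $x_k-x_{k-1}$ orthogonal to constants and to every earlier iterate, with second moment $\delta$. Hence $\Delta_k\sim N(0,\delta)$ is independent of $Z$ and of all earlier $y$'s.

It follows that $e_k$ is orthogonal to all earlier votes and that $\mathbf E[e_k\mid Z=0]=0$. By (4), $h_k$ is centered and independent of the earlier tallies. For $k<N$ its variance is at most $t_{k+1}-t_k$, by (12). This completes the induction.

Take $x=x_N$, which has the required first two moments. By (5), its mean derivative in each of $h^{T-1},h_1,\dots,h_{N-1}$ is $\chi$. Its margin is therefore
$$\begin{aligned}
M&=y_N+F(y^{T-1})+\chi\sum_{k=1}^{N-1}e_k\\
&=\kappa+\xi_{N-1}+\big(F(y^{T-1})-F(y^T)\big)+\Delta_N+\sum_{k=1}^{N-1}\big(\Delta_k-[\Delta_k]\big).
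\end{aligned}$$
We know that $\xi_{N-1}>0$. The next term tends to zero in mean square as $T\to\infty$, by Claim 4. The remaining terms are independent and centered, and $|u-[u]|\le|u|^3/(3L^2)$. Their total variance is thus $\delta+O(N\delta^3/\eta^2)$. Taking $T$ and $N$ large proves the claim. ∎

### 2.4 Exact Consistency

We use the algorithmic form of Spencer's theorem due to Jain, Sah and Sawhney [12]. Their statement for set systems applies to a sign matrix once each row is split into two sets.

**Fact B.** *Given an $m\times k$ sign matrix $B$, a randomized algorithm running in time $mk(\log(m+k))^{O(1)}$ finds, with probability at least $1/2$, a vector $\mathbf v\in\mathbb B^k$ with $\|B\mathbf v\|_\infty\le C\sqrt{k\log(2+m/k)}$.*

The result can be checked, so $O(\log n)$ repetitions reduce the failure probability to $1/n$.

**Claim 6:** There is an absolute constant $C_1$ such that the following holds for every sufficiently small fixed $\tau>0$. Suppose that $m\le n$, that (2) holds, and that $\mathbf x\in\mathbb B^n$ satisfies $|(\kappa\mathbf 1-A\mathbf x)_+|\le\tau\sqrt n/C_1$. Then in time $nm(\log n)^{O(1)}$ one finds, with high probability, a vector $\mathbf w\in\mathbb B^n$ with $A\mathbf w\ge\frac\kappa2\mathbf 1$ that differs from $\mathbf x$ in at most $\tau n$ places.

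PROOF: Let $\mathbf d=(\kappa\mathbf 1-A\mathbf x)_+$ and $H=[A\ \ I]$. Starting from $\mathbf r=\mathbf d$, repeat
$$\mathbf r\leftarrow\mathbf r-c'\frac{|\mathbf r|}{\sqrt n}\,H\operatorname{sgn}(H^t\mathbf r).$$
By (2), each step multiplies $|\mathbf r|^2$ by at most $1-2cc'+2c'^2(C^2+1)$, which is less than one for a suitable constant $c'$. After $O(\log n)$ steps, $|\mathbf r|\le|\mathbf d|/\sqrt n$. Summing the geometrically decreasing steps gives
$$\mathbf d=A\mathbf v+\mathbf v',\qquad \|\mathbf v\|_\infty,\ \|\mathbf v'\|_\infty\le C_1|\mathbf d|/\sqrt n\le\tau.$$
The point $\mathbf x'=(\mathbf x+\mathbf v)/(1+\tau)$ satisfies $A\mathbf x'\ge\frac{\kappa-\tau}{1+\tau}\mathbf 1$. Its coordinates have the form $x_i'=x_i(1-2z_i)$ with $0\le z_i\le\tau$.

We now round $\mathbf z$ to $\{0,1\}^n$, one binary digit at a time. First round it down to multiples of $2^{-J}$, where $J=\lceil2\log_2n\rceil$. This changes each entry of $A\mathbf x'$ by $o(1)$. For $j=J,\dots,1$, consider the $k_j$ coordinates at which $z_i$ is an odd multiple of $2^{-j}$. Apply Fact B to these columns of $\sqrt nA\operatorname{diag}(\mathbf x)$, and add $2^{-j}$ times the resulting signs to $\mathbf z$. Reverse all the signs if necessary, so that $\sum z_i$ does not increase.

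The $z_i$ remain in $[0,1]$, and $k_j\le\min(n,2^j\tau n)$. The total change in any entry of $A\mathbf x'$ is at most
$$C\sum_{j\ge1}2^{-j}\sqrt{\frac{k_j}{n}\log\Big(2+\frac n{k_j}\Big)}\le C\sum_{j\ge1}2^{-j}(2^j\tau)^{1/4}\le C\tau^{1/4}.$$
For small $\tau$, every margin is still at least $\kappa/2$. Finally, $\sum z_i\le\tau n$ bounds the number of changed signs. ∎

PROOF OF THEOREM 1: Choose $\tau$ small, then an integer $K$ large and $\eta$ small. Given $m\le n$, let $\alpha=\lfloor Km/n\rfloor/K$. If $\alpha=0$, let $\mathbf x$ be a uniformly random sign vector. Otherwise, run the scheme of Claim 5 on the first $\lfloor\alpha n\rfloor$ examples, and let $\mathbf x$ be the sign of its last iterate. At most $K$ schemes occur, so Claim 2 applies uniformly in $m$.

Since $(\operatorname{sgn}x-x)^2\le1-x^2$ on $[-1,1]$, taking signs moves the iterate by at most $\sqrt{2\eta n}$ with high probability. By Claims 1, 2 and 5, the examples used contribute at most $C\eta n$ to $|(\kappa\mathbf 1-A\mathbf x)_+|^2$.

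The unused examples number at most $n/K+1$ and are independent of $\mathbf x$. Their margins have conditional second and fourth moments at most $2$ and $6$. By Chebyshev's inequality, they contribute at most $5n/K$ with high probability. For suitable $K$ and $\eta$, Claim 6 applies and gives (a).

The scheme's last iterate has normalized overlap $R_*\alpha+o(1)$ with the target. Taking signs, repairing, and replacing $\alpha$ by $m/n$ introduce an error of at most $\sqrt{2\eta}+2\tau+1/K$. This gives (b).

The voting takes $O(nm)$ arithmetic operations. It consists of a bounded number of Lipschitz steps, so its finitely many constants and its arithmetic may be rounded, at an arbitrarily small cost in the normalized errors above. Claim 6 accounts for the remaining time. ∎

## 3 NUMERICAL ESTIMATES

We now prove the inequalities of Section 2.2. Each is reduced by monotonicity to a few evaluations of elementary functions and $\Phi$. No simulation is used.

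**Claim 7:** The inequalities (7) hold, and $\psi\le\psi_0+0.036\,\psi_0^4$ on $[0.85,\infty)$.

PROOF: For $r\ge0.85$ we have $(1-s)^2=\psi_0\le\psi$. For smaller $r$, use $\psi(r)\ge\psi(0.85)>1.009$. This proves the first inequality. As $\psi''>0$, it suffices to prove the second with $s_0$ in place of $s$.

For $r\ge1.1$, put $u=s_0(r)$. The inequality becomes
$$4.41u^2+2\log(1-u)+0.236\le0,\qquad 1-e^{-0.273}\le u<1.$$
At the left endpoint the expression is below $-0.05$. Its only local maximum is at the larger root of $u(1-u)=1/4.41$, namely $u=0.65245\ldots$. There its value is $1.87733\ldots-2.11372\ldots+0.236<0$.

For $r\le1.1$, put $b=2.1-1/1.1$ and $d=r-0.84$. Then
$$r\psi'+2\psi=-(br-1)\psi\le-1.19\,d\,\psi,\qquad \psi''=\frac{(br+1)^2+1}{r^2}\,\psi.$$
We therefore need
$$\frac{(1-e^{-1.05d})^2}{d}\cdot\frac{(br+1)^2+1}{r^2}\le1.19,\qquad 0<d\le0.26.$$
The left side has logarithmic derivative at least $1/d-1.05-2/r>0$. At $d=0.26$ it is less than $1.15$.

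Finally, for $0.85\le r\le1.1$ put $z=1-r/1.1$. Then $\psi/\psi_0-1=e^{-z}/(1-z)-1\le0.65z^2$. The function $0.65z^2\psi_0^{-3}$ is proportional to $z^2e^{-6.93z}$, which increases on this range of $z$. Its value at $r=0.85$ is less than $0.036$. ∎

**Claim 8:** The inequalities (6) hold.

PROOF: Write $t=\cos\theta$ and $t_0=\cos\theta_0$. By (5),
$$V=\frac2\pi e^{-a^2/2}\int_0^\theta e^{-\frac{a^2}2\tan^2\frac u2}\,du,\qquad \frac{\chi^2}{|V'|}=e^{-a^2/2}\,e^{\frac{a^2}2\tan^2\frac\theta2}\sin\theta.$$
For $a\le0.9$ and $\theta=0.475$, the integral is at least $\theta-0.405(2\tan\frac\theta2-\theta)>0.4712$. The prefactor exceeds $0.4246$, so $V>1/5$. Hence $\theta_0<0.475$ and $t_0>0.889$.

The integrand decreases, so its average over $[0,\theta_0]$ is at least $0.4712/0.475=0.992$. The equation $V(t_0)=1/5$ then gives $\theta_0^2\le0.101e^{a^2}$. For $\theta\le0.475$ we have $\sin\theta\ge\theta e^{-0.17\theta^2}$. Consequently, for $\theta\le\theta_0$,
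$$\frac{\chi^2}{V|V'|}\ge\frac\pi2\exp\Big\{-\theta^2\Big(0.17-\frac{a^2}8\Big)\Big\}\ge\frac\pi2\exp\Big\{-\frac{0.101\,e^{0.36}}8\Big\}>1.54.$$
Here we used that $e^u(0.17-u/8)$ is largest at $u=0.36$. ∎

**Claim 9:** For the quadratic $F$, the inequalities (9) and (10) hold for every $\alpha\in(0,1]$.

PROOF: We regard all quantities as functions of $R\in(0,R_*]$ and show that the worst case is $R=R_*$.

Since $da/dR=\sqrt{\pi/2}\,e^{a^2/2}$, the derivative of $ae^{-a^2/2}$ is $\sqrt{\pi/2}\,(1-a^2)$. Thus
$$S=R_*\sqrt{\pi/2}\,\Big(1-\int_0^1a(uR)^2\,du\Big).$$
The function $a(R)=\sqrt2\operatorname{erf}^{-1}(R)$ is an odd power series with positive coefficients and leading term $\sqrt{\pi/2}\,R$. So $S$ is concave as a function of $R^2$, with slope at most $-0.4146$. At $R_*$ its value is $0.600279\ldots$ and this slope is $-0.56328\ldots$. It follows that
$$0.6002\le S\le0.8252-0.5632R^2,\qquad \frac{df}{dR}\le-0.429R,\qquad f-\kappa\ge0.52.\tag{13}$$
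The first four moments of $y$ are
$$\sqrt{2/\pi}\,R,\qquad \tfrac45,\qquad \sqrt{2/\pi}\,R\big(\tfrac{12}5-R^2\big),\qquad \tfrac{48}{25}.$$

*The derivative of $F$.* We have
$$\alpha\mathbf EF'(y)^2=\frac R{R_*}\Big(\frac49+\frac{16}{125}-\frac8{15}\sqrt{2/\pi}\,R\Big).$$
This increases on $(0,R_*]$, and its final value is less than $0.3036$.

*The second moment of $F$.* Expansion gives
$$\mathbf EF(y)^2=\Big(S+\frac{R^2}5\Big)^2+\frac{16}{45}+\frac{32}{625}-\frac43\sqrt{2/\pi}\,R\Big(S+\frac8{25}\Big).$$
This increases with $S$ for $S\ge0.6$. By (13), it is at most
$$P(R)=1.0878-1.2183R-0.5994R^2+0.5992R^3+0.1320R^4.$$
Since $\chi^2t_0>0.5659e^{-a^2}$, it suffices to show that
$$\Gamma(R)=0.5659e^{-a^2}-RP(R)/R_*$$
is positive. The derivative of $e^{-a^2}$ is $-\sqrt{2\pi}\,SR/R_*$. Hence $R_*\Gamma'(R)\le-Q(R)$, where
$$Q(R)=0.85R+(RP)'=1.0878-1.5866R-1.7982R^2+2.3968R^3+0.66R^4.$$
The polynomial $Q'$ is convex on $[0,R_*]$ and negative at both ends. Thus $Q\ge Q(R_*)>0.07$, and $\Gamma$ decreases. Finally, $\Gamma(R_*)>0.2517-0.2509>0$. This proves (9).

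*The barrier.* We have $\xi=f-\kappa+y/3+y^2/5\ge0.52-5/36$, so $\sqrt5\,\xi>0.85$. By Claim 7,
$$\mathbf E\psi(\sqrt5\,\xi)\le I_1+0.036\,I_4,\qquad I_j=\mathbf E\,\psi_0(\sqrt5\,\xi)^j.$$
The density of $y$ is the $N(0,0.8)$ density multiplied by $2\Phi\big(Ry/\sqrt{0.8(0.8-R^2)}\big)$. Completing the square gives
$$I_j=\frac{2\Phi(-B_j)}{\sqrt{D_j}}\exp\Big\{j\big(1.764-2.1\sqrt5\,(f-\kappa)\big)+\frac{0.98j^2}{D_j}\Big\},$$
where
$$D_j=1+0.672\sqrt5\,j,\qquad B_j=\frac{1.4\,jR}{\sqrt{D_j\big(0.8D_j-(D_j-1)R^2\big)}}.$$
At $R=R_*$, using $f-\kappa\ge0.52$, we obtain the following values.

| $j$ | $D_j$ | $B_j$ | exponent | $2\Phi(-B_j)$ | $I_j$ |
|---|---|---|---|---|---|
| 1 | $2.5026\ldots$ | $0.4722\ldots$ | $<-0.2861$ | $<0.6368$ | $<0.3025$ |
| 4 | $7.0105\ldots$ | $0.7460\ldots$ | $<-0.474$ | $<0.456$ | $<0.108$ |

Thus $I_1+0.036I_4<0.3064$ at $R_*$.

It remains to show that $\alpha I_j$ increases with $R$. The quotient $B_j/R$ increases, and $B_j'\le2B_j/R$ because $R^2\le0.4$. Also $\phi(B)/\Phi(-B)\le0.8+B$ for $B\ge0$. Together with (13), these give
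$$\frac d{dR}\log(\alpha I_j)\ge\frac1R+2jR-\big(0.8+B_j(R_*)\big)\frac{2B_j(R_*)}{R_*}.$$
The first two terms sum to at least $2\sqrt{2j}$. The subtracted term is less than $2$ for $j=1$ and less than $4$ for $j=4$. Both derivatives are positive, and (10) follows. ∎

## 4 DISCUSSION

Theorem 1 enlarges the lower tractable range of [8] by a factor of $\pi\log n$. The price is randomization and a polylogarithmic factor in the running time.

The proof shows why planting helps before the target can be recovered. By (4), votes cast by examples near the target's boundary bias the tally towards the target. The resulting overlap $R$ then contributes the nonnegative term $RZ$ to the margins. This gain carries the algorithm past the density at which unplanted systems become infeasible.

We do not claim that the constant $1$ is optimal, and we have not improved the known results at the upper threshold. The quadratic vote and the barrier were chosen to make the integrals explicit, and better choices may approach the value near $1.1$ suggested in [1]. The remaining question is how much of the window between $n$ and about $1.49n$ is tractable.
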